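# State Machine Replication in Every Cautious Equilibrium: Signatures Are Not Enough, a Random Beacon Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive analyses of state machine replication protocols usually show that following the protocol is one equilibrium. When no player is honest, nothing selects that equilibrium, and in others the system may halt. We ask when *every* equilibrium is live. We work in partial synchrony, with Byzantine players holding less than a third of the stake. All other players are rational and *cautious*: at every point they choose a move with the best worst case, assuming that the network is timely from then on. All messages are public, and slashing deters provable rule violations.

We prove an analogue of the Fischer–Lynch–Paterson theorem for this setting. If any five players may be Byzantine, every finitely branching protocol that uses only signatures, and pays non-negative rewards only after deciding a client request, has an equilibrium that never decides. We then give Ratchet, a protocol that uses an ideal random beacon and a known bound on delay after stabilisation. If block rewards are large relative to the players' bounded private payoffs, every cautious equilibrium of Ratchet is safe, is live with probability one, and never increases the adversary's share of stake.

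## 1 Introduction

The validators of a tokenised state machine replication (SMR) protocol take part for profit. McMenamin, Daza and Pontecorvi [20] therefore proposed the ByRa model, in which each player is Byzantine or rational and nobody is honest. They objected to proofs that merely exhibit a good Nash equilibrium, and asked for protocols whose guarantees follow from rationality itself. They also required *fairness*: the adversary's share of stake must never grow.

Liveness is the difficult part of this programme. A player who signs conflicting votes leaves evidence and can be punished. A player who stays silent, or times out early, looks like a player with a slow connection. Since a block needs many signatures, one signature is worthless unless others follow. Equilibria in which consensus fails accordingly appear in several game-theoretic models of it [5, 8, 18].

There is a natural argument against such gridlock. If a block lacks one signature, someone will supply it and collect the reward. Knowing this, someone will supply the second-to-last signature, and so on back to the first. We study when this backward induction survives the presence of Byzantine players.

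### 1.1 Our Contribution

Our players evaluate Byzantine behaviour by its worst case, as in [4, 18], and optimise after every history. We call the resulting profiles *cautious equilibria*. Throughout, messages are public and provable violations are deterred by slashing. The main results, stated informally, are as follows.

**Theorem 5.4.** *Suppose that any five players may be Byzantine. Every finitely branching signature-only protocol, with non-negative rewards that start only once a client request is decided, has a cautious equilibrium that is not live. The failing execution is synchronous and has at most two faults, both crashes.*

The size of the rewards is irrelevant, and so are timeouts and leader rotation. One additional primitive reverses the conclusion.

**Theorem 7.5.** *Assume an ideal random beacon, a known delay bound $\Delta$ after stabilisation, Byzantine stake below $1/3$, and block rewards large relative to private payoffs. Then Ratchet has a cautious equilibrium, and every cautious equilibrium is safe, fair and almost surely live. With $n$ sufficiently patient players, the expected long-run rate is $\Omega(1/(n\Delta))$ blocks per round.*

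The threshold $1/3$ is optimal even for honest players [13]. Private payoffs may be any bounded functions of the history, including message costs and bribes to halt. Ratchet has no recommended strategy, and players may break ties in any way.

The positive result does not depend on pessimism. With an ideal common coin in place of the beacon, Theorem 7.7 gives liveness in every Nash equilibrium of patient expected-stake maximisers who have a common prior and arbitrarily small trembles.

### 1.2 Organisation of the paper

Section 2 reviews earlier work. Sections 3 and 4 define protocols and the games they induce. Section 5 proves the impossibility theorem. Section 6 describes Ratchet, Section 7 analyses it, and Section 8 concludes.

## 2 Related Work

Table 1 compares the closest results. Their models differ, and the table records only the kind of guarantee obtained. We know of no earlier Byzantine-tolerant, partially synchronous SMR protocol proved live in all equilibria of a sequential solution concept.

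| Work | Setting | Guarantee |
|---|---|---|
| Amoussou-Guenou et al. [5] | Synchronous committee game | Good and bad equilibria |
| Halaburda, He and Li [18] | One view, ambiguity aversion | Gridlock equilibria always exist |
| Tenderstake [20] | Partial synchrony | Compliance argued best for players who believe everyone is rational |
| IC-BFT [22] | Partial synchrony | Compliance is an equilibrium |
| Avarikioti et al. [7] | Synchrony, one honest full node | Safety always; incentive results break ties towards compliance |
| **Ratchet** | Partial synchrony, beacon | Every cautious equilibrium is safe, live and fair |

*Table 1: Guarantees for consensus with rational and Byzantine players.*

From Tenderstake we take proofs of transition and rewards proportional to stake. Tenderstake is signature-only, but its players believe that nobody is Byzantine. Theorem 5.4 therefore does not formally contradict [20]. It shows that no protocol of that kind is live in all equilibria once players guard against faults.

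Our solution concept is a sequential form of robust equilibrium [3]. Wang, Yu and Fang [22] also combine pessimism about Byzantine behaviour with optimism about stabilisation, although they average over the set of faulty players. Gans and Holden [16] obtain unique subgame-perfect outcomes from a mechanism that is itself executed by the protocol. In our setting, whether anything is executed is part of the game.

Earlier impossibility results address other questions. Halpern and Vilaça [19] rule out consensus protocols that are ex post equilibria under crash failures. CoBRA [6] rules out partially synchronous SMR without honest validators in a model with collusion and unbounded double-spending gains. We bound private gains, and we exclude covert coordination of equivocation, which is the subject of [12].

Several of our techniques have clear ancestors. Backward induction over irreversible actions comes from Gale's dynamic coordination games [15]. Section 5 is a connectivity argument in the tradition of Fischer, Lynch and Paterson [14] and of Santoro and Widmayer's mobile faults [21]; see [1] for randomised consensus against mobile crashes. Our adversary is static, and what moves is the set of players who are *suspected*. Ratchet combines the view change of PBFT [11], pairwise slashing conditions as in Casper [10], and the retrospective leader election of Abraham, Malkhi and Spiegelman [2].

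## 3 Preliminaries

There are $n$ players, with genesis shares $s_j>0$ summing to $1$. A static adversary controls a set $F$ of *Byzantine* players of total share less than $1/3$. The other players are *rational*. A *quorum* is a set of players of share greater than $2/3$. Thus the rational players form a quorum, and any two quorums have a rational player in common.

Clients submit signed *requests*, which are the candidate blocks. A *source* is a player, or the clients taken together. Signatures cannot be forged. A message may quote other messages, and publishing or holding it includes publishing or holding those it quotes.

In round $0$ the adversary publishes some requests. Each round $t\ge1$ has four steps.

1. The adversary delivers some published messages to each rational player.
2. The rational players simultaneously publish messages. Each holds her own messages.
3. The beacon, if there is one, publishes any output that is due.
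4. The adversary, having seen everything, publishes requests and messages of Byzantine players.

We assume that there is always work to do: at the end of each round, some published request is undecided.

The network is *timely from round $t$* if each message published in a round $u$ reaches every rational player by round $\max(u,t)+\Delta$, where $\Delta\ge1$. Partial synchrony means that it is timely from some unknown round $\mathit{GSR}$.

Nobody can be made to run prescribed code, so we describe a protocol by what it permits.

**Definition 3.1.** A *protocol* specifies rewards, the requests that a set of messages *decides* at each height, and the *legal moves* of each player $j$ at each finite set $V$ of held messages. A move is a finite set of messages by $j$, quoting only $V$ and one another. Submitting requests is always legal for the clients. A *configuration* is a set built from $\emptyset$ by successive legal moves and beacon outputs. We require the following.

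- **(R1)** The empty move is legal, and a player has finitely many legal moves at each $V$ (*finite branching*).
- **(R2)** A legal move stays legal when messages of other authors are added to $V$.
- **(R3)** If $a$ is legal for $j$ at $V$, and $a'$ is legal for $j$ at $V\cup a$, then $a\cup a'$ is legal at $V$.
- **(R4)** Decisions persist when messages are added. A configuration decides at most one request at each height, and only a request that it contains.

A protocol without a beacon is *signature-only*.

The legal moves are those that produce no evidence against their author. Silence is legal, and (R2) holds, because nobody can prove that a player has received a message. In particular, a timeout is a move that she may make whenever she likes. Condition (R3) says that local computation is fast. Tendermint-style protocols with slashing have this form when their valid values are client requests.

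The adversary also has finitely many options in each round, for example because of a cap on the bits it publishes. Its options include any legal move for each Byzantine player, and submitting either or both of two fixed requests $x$ and $y$.

## 4 A Game-Theoretic Framework for Liveness

Player $j$ discounts each round by $\delta\in(0,1)$. Her payoff in a round is her protocol reward plus a *private payoff*. Rewards are non-negative and bounded by a polynomial in the round number. The private payoff is any function of the history with absolute value at most $B_j$.

We assume that published evidence of an illegal move voids all of its author's present and future stake, whether or not the evidence enters a block. We also assume that her stake exceeds $2B_j/(1-\delta)$. An illegal move is then strictly worse than legal play, whatever the others do, so we remove illegal moves from the choices of rational players.

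An *information set* $I$ of $j$ is her record of deliveries and of her own moves, up to step 1 of some round. A *profile* $\sigma$ assigns a distribution over legal moves to every information set.

**Definition 4.1.** A *scenario at round $t$* consists of:

- a Byzantine set $F$;
- a history up to step 1 of round $t$ in which the players outside $F$ made legal moves, not necessarily those of $\sigma$;
- a deterministic strategy for the adversary thereafter, timely from $t$.

For an information set $I$ of $j$, let $\Omega(I)$ be the set of scenarios that are consistent with $I$ and have $j\notin F$.

Playing on from a scenario produces scenarios at all later rounds. Let $U(\omega,a)$ be the expected continuation utility of $j$ in scenario $\omega$ when she plays $a$ now and all other rational choices follow $\sigma$. It counts private payoffs from round $t$ on and rewards after round $t$, discounted to round $t$. Put
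$$W_I(a)=\inf_{\omega\in\Omega(I)}U(\omega,a).$$

**Definition 4.2.** A profile $\sigma$ is a *cautious equilibrium* if, at every information set $I$, every move in the support of $\sigma(I)$ maximises $W_I$.

Players thus plan as though the network has just stabilised. Without some assumption of this kind, the worst-case reward of every move would be zero. Optimality after every history also matters: when no player can decide a block alone, permanent silence is a best reply to permanent silence.

**Definition 4.3.** A profile is *safe* if no execution decides two requests at one height. It is *fair* if the Byzantine share of stake never exceeds its genesis value. It is *live* if, against every partially synchronous adversary, every height is decided with probability one.

**Lemma 4.4.** *Fix the moves at any collection of information sets. These choices extend to a profile that satisfies Definition 4.2 at all other information sets. In particular, cautious equilibria exist.*

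*Proof.* There are finitely many histories up to each round. The profiles with the given moves therefore form a countable product of finite-dimensional simplices, which is compact and convex.

If utilities are truncated after finitely many rounds, $W_I(a)$ is a minimum of finitely many polynomials in $\sigma$. By discounting, the truncation error tends to zero uniformly in $\sigma$. Hence $W_I(a)$ is continuous in $\sigma$.

Map $\sigma$ to the set of profiles with the given moves that are supported on maximisers of $W_I$ at every other $I$. This correspondence has a closed graph and non-empty convex values. On a compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point [17]. ∎

## 5 Signature-Only Protocols Have Equilibria That Halt

Fix a signature-only protocol with $n\ge3$. In this section the clients submit no requests other than $x$ and $y$, so each source has finitely many legal moves. Call a configuration *decided* if it decides height $1$.

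We first identify the players who can start a backward induction that withstands interference from one other source.

**Definition 5.1.** A player is *$0$-active* at a configuration $M$ if $M$ is decided. For $r\ge1$, player $j$ is *$r$-active* at $M$ if she has a legal move $a$, called a *witness*, such that:

1. at least three players are $(r-1)$-active at $M\cup a$;
2. for every move $b$ of another source that is legal at $M$, either $j$ or at least three players are $(r-1)$-active at $M\cup a\cup b$.

Let $A(M)$ be the set of players who are $r$-active at $M$ for some $r$. Call $M$ *frozen* if $|A(M)|\le2$.

At a decided configuration the empty move is a witness for $r=1$. It follows by induction that $r$-active implies $(r+1)$-active. Frozen configurations are undecided.

**Lemma 5.2.** *At least one of the configurations $\{x\}$, $\{y\}$ and $\{x,y\}$ is frozen.*

*Proof.* An *$r$-position* is a pair $(M,j)$ with $j$ $r$-active at $M$. Say that $(M,j)$ and $(M',j')$ are *linked* if $j\ne j'$ and $M'=M\cup b$ for a legal move $b$ of a source other than $j$. We make this relation symmetric. Since $b$ may be empty, distinct positions at the same configuration are linked.

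An *$r$-bridge* is a finite path of linked $r$-positions. It must start at a configuration whose only request is $x$, and end at one whose only request is $y$.

If none of the three configurations is frozen, then choosing suitable active players at $\{x\}$, $\{x,y\}$ and $\{y\}$ gives an $r$-bridge for some $r$. There is no $0$-bridge: by (R4), linked decided configurations decide the same request, while the two ends decide $x$ and $y$. It therefore suffices to turn an $r$-bridge, for $r\ge1$, into an $(r-1)$-bridge.

Fix a witness for each position on the bridge. Consider a link from $(M,j)$ to $(M',j')$, where $M'=M\cup b$ and $b$ is a move of a source $i\ne j$. Let $a$ and $a'$ be the two witnesses, and put
$$X=M\cup a,\qquad X'=M'\cup a,\qquad Y'=M'\cup a\cup a',\qquad Y=M'\cup a'.$$
By (R2), $b$ is legal at $X$, $a'$ is legal at $X'$, and $a$ is legal at both $M'$ and $Y$.

For the rest of this proof, "active" means $(r-1)$-active. The two witnesses give the following facts.

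- At each of $X$ and $Y$, at least three players are active.
- At $X'$, either $j$ or at least three players are active.
- At $Y'$, either $j'$ or at least three players are active.

We choose $u$ active at $X'$ and $u'$ active at $Y'$ so that $u\notin\{j',u'\}$. If three players are active at $X'$, choose $u'$ first and then $u$. Otherwise take $u=j$, and let $u'$ be $j'$ or, failing that, any other active player different from $j$.

Now choose $v\notin\{i,u\}$ active at $X$, and $v'\notin\{j,u'\}$ active at $Y$. Then
$$(X,v),\quad (X',u),\quad (Y',u'),\quad (Y,v')$$
is a path of $(r-1)$-positions, linked by the moves $b$, $a'$ and $a$ respectively.

The paths obtained from consecutive links meet at a common configuration, so they can be joined. Witnesses add no requests, so the result is an $(r-1)$-bridge. ∎

The next lemma shows that an inactive player cannot force an escape from the frozen configurations.

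**Lemma 5.3.** *Let $j\notin A(M)$, and let $a$ be a legal move of $j$ at $M$. Then some other source has a move $b$, legal at $M$, such that $N=M\cup a\cup b$ is frozen and $j\notin A(N)$.*

*Proof.* Suppose first that $M\cup a$ is not frozen. If no such $b$ existed, then, as there are finitely many choices of $b$, the move $a$ would be a witness for a large enough $r$. This contradicts $j\notin A(M)$.

Suppose instead that $M\cup a$ is frozen, and take $b=\emptyset$. Assume that $j$ is active at $M\cup a$, with witness $a'$. By (R3), $a\cup a'$ is legal at $M$. By (R2), every move of another source that is legal at $M$ is legal at $M\cup a$. Hence $a\cup a'$ is a witness at $M$, again a contradiction. ∎

**Theorem 5.4.** *Suppose that every set of at most five players has share less than $1/3$. Consider a signature-only protocol, as in Definition 3.1, whose rewards are non-negative and are zero until height $1$ is decided. Let the only private payoff be a cost $\kappa\ge0$ for each non-empty move.*

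*For all $\delta$ and $\Delta$, there is a cautious equilibrium that is not live. Specifically, there is an adversary that delivers every message in the next round and controls at most two players, both silent, against which no player ever sends a message.*

*Proof.* Call a history *plain* if, in every round, every player received everything published earlier and made a move that was legal at that set. By (R2), the messages of a plain history form a configuration. Byzantine players can behave in this way, so a plain history is consistent with every Byzantine set.

Call an information set of $j$ *quiet* if it occurs in a plain history whose configuration $M$ is frozen, with $j\notin A(M)$. Prescribe the empty move at all quiet information sets, and extend this to a profile $\sigma$ by Lemma 4.4.

Observe what happens after a plain history with frozen configuration $N$ if $F\supseteq A(N)$ and the adversary delivers promptly and publishes nothing. Every rational player is at a quiet information set, and the history stays plain. So nothing is ever sent again. Applying this observation to the configuration from Lemma 5.2 gives the claimed execution.

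It remains to check optimality at quiet information sets. We first show that $W_I(\emptyset)\ge0$ for every $I$. Let $m$ be the infimum, over all scenarios and rational players, of the continuation utility under $\sigma$. It is finite, since $m\ge-\kappa/(1-\delta)$. Silence costs nothing and leads to another scenario, so $W_I(\emptyset)\ge\delta m$. At every information set, $\sigma$ is silent or maximises $W_I$. Hence $m\ge\delta m$, and so $m\ge0$.

Now let $I$ be a quiet information set of $j$, arising from a plain history with configuration $M$. Let $a$ be a non-empty legal move, and take $b$ and $N$ from Lemma 5.3. Let $F$ consist of $A(M)$, $A(N)$ and the source of $b$, if that source is a player. Then $|F|\le5$ and $j\notin F$.

Consider the scenario with this history and this $F$, in which the adversary publishes $b$ now, publishes nothing afterwards, and always delivers promptly. The other rational players are silent in this round, because $F\supseteq A(M)$. The next history is plain with configuration $N$, so by the observation nothing more is sent. Therefore
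$$W_I(a)\le-\kappa\le0\le W_I(\emptyset).\qquad∎$$

**Remark 5.5.** If $\kappa>0$, silence is the unique optimal move throughout the failing execution. The scenarios that deter a move have plain histories, so the theorem persists if players know that the network is always synchronous. The proof does use the fact that each move is judged by its own worst case, since $F$ depends on $a$.

## 6 Ratchet

Theorem 5.4 exploits the ability of one source to undo the progress made by another. In Ratchet, progress within an epoch cannot be undone, and it never has to wait for a designated leader.

### 6.1 Threat Model

The adversary is that of Section 3. The bound $\Delta$ is known, and $\mathit{GSR}$ is not. Put
$$L=4n(\Delta+1)+1.$$
*Epoch* $e\ge1$ consists of the rounds from $\tau_e=(e-1)L+1$ to $eL$.

In round $eL$, an ideal beacon publishes an unforgeable output $\ell_e$. It equals player $p$ with probability $s_p$, independently of the past. The adversary may delay this output like any other message. Verifiable delay functions are a candidate way to build such a beacon without a trusted operator [9], but we do not analyse an implementation.

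We place no upper bound on the share of an individual rational player. Voting weights are always the genesis shares.

### 6.2 Protocol Outline

Every message belongs to a height $h$ and an epoch $e\ge h$. It must quote $\ell_1,\dots,\ell_{e-1}$ and a decision for each height below $h$. Each player $p$ has her own *lane*. A *certificate* for a statement is a set of valid messages making that statement, whose authors form a quorum.

**Proofs of transition.** There are four kinds of valid message. Invalid messages are ignored.

1. $\mathsf{STATUS}(h,e,c,z)$, with $c<e$. Either $(c,z)=(0,\bot)$, or it quotes a certificate for $\mathsf{PREVOTE}(h,c,\ell_c,z)$.
2. $\mathsf{PROPOSE}(h,e,z)$. It quotes valid statuses for $(h,e)$ from a quorum. If their largest $c$ is positive, $z$ is the value of a status attaining it. Otherwise $z$ is any quoted request different from the quoted decisions.
3. $\mathsf{PREVOTE}(h,e,p,z)$. It quotes a valid $\mathsf{PROPOSE}(h,e,z)$ by $p$.
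4. $\mathsf{PRECOMMIT}(h,e,p,z)$. It quotes a certificate for $\mathsf{PREVOTE}(h,e,p,z)$.

**Slashing.** A player may not sign any of the following pairs, in either order.

- **(S1)** Two proposals for the same $(h,e)$ with different values.
- **(S2)** Two prevotes for the same $(h,e,p)$ with different values.
- **(S3)** $\mathsf{PRECOMMIT}(h,c',\ell_{c'},\cdot)$ and $\mathsf{STATUS}(h,e,c,\cdot)$ with $c<c'<e$.

A move is legal if its messages are valid and complete no such pair. There are no deadlines, so messages for old epochs are allowed.

**Decisions and rewards.** The output $\ell_e$, together with a certificate for $\mathsf{PRECOMMIT}(h,e,\ell_e,z)$, decides $z$ at height $h$. Each decided height pays $s_jR$ to every unslashed player $j$, where $R>0$, whether or not she signed anything. She is credited in the first round in which she holds the decision after step 1.

The decided heights always form an initial segment, and height $h$ cannot be decided before round $hL$. Branching is finite, because the beacon outputs held bound the epochs, and each message quotes only player messages that precede it in the order of height, epoch and kind.

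## 7 Proving Ratchet Achieves SMR in Every Equilibrium

### 7.1 Safety and Fairness

**Lemma 7.1.** *Every profile is safe and fair, and the decided values are distinct requests.*

*Proof.* Suppose that $z$ is decided at height $h$ through epoch $e$. We show, by induction on $e'\ge e$, that any certificate for $\mathsf{PREVOTE}(h,e',\ell_{e'},z')$ has $z'=z$.

For $e'=e$, the decision contains a prevote certificate for $z$ in the same lane. The two certificates share a rational author, and (S2) applies.

For $e'>e$, the certificate quotes a proposal, which quotes statuses from a quorum. Some rational member of that quorum signed $\mathsf{PRECOMMIT}(h,e,\ell_e,z)$. By (S3), her status has $c\ge e$. The largest quoted $c$ therefore lies in $[e,e')$. By induction its value is $z$, so $z'=z$.

Every decision contains a prevote certificate in its own epoch and lane, so safety follows. Tracing a value back through statuses reaches a proposal whose largest $c$ is $0$. The value is thus a request different from the earlier decisions.

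After $H$ blocks, each unslashed player $j$ owns $s_j(D+HR)$, where $D$ is the genesis stake. Only Byzantine players are slashed, so their share never exceeds its genesis value. ∎

### 7.2 One Player Can Always Make Progress

**Definition 7.2.** Fix $(h,e)$ and a set $V$ of messages. The following *tasks*, all concerning $(h,e)$, are *available* in $V$.

- *Stage 1.* Sign a status. This task is always available.
- *Stage 2.* Sign a proposal. This is available if $V$ contains statuses from a quorum.
- *Stage 3.* Prevote in every lane of $\Lambda$. This is available for each quorum $\Lambda$ whose members all have proposals in $V$.
- *Stage 4.* Precommit in every lane of $\Lambda$. This is available for each set $\Lambda$ of share greater than $1/3$ whose lanes all have prevote certificates in $V$.

The *score* of a stage-$i$ task is $(i-1)n$ plus the number of players who have performed it in $V$. The set $V$ is *complete* if the lanes with precommit certificates have share greater than $1/3$. The *level* of $V$ is $4n$ if $V$ is complete, and otherwise the largest score of an available task.

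Adding messages never lowers the level, whoever signs them.

**Lemma 7.3.** *Let $V$ be the set of messages published before some round. Suppose that $V$ contains $\ell_1,\dots,\ell_{e-1}$ and decisions for all heights below $h$, where $h\le e$. Let $k$ be its level. Then:*

1. *if $k=4n$, then $V$ is complete;*
2. *there is a rational player $j$ who, whenever she holds $V$ but not $\ell_e$, has a legal move after which the messages she holds have level at least $\min(k+1,4n)$.*

*Proof.* We first claim that if a quorum has performed an available stage-$i$ task, then a stage-$(i+1)$ task is available or, for $i=4$, $V$ is complete.

For $i=1,2$ this is the definition. For $i=3$, the rational members of $\Lambda$ have share greater than $1/3$. Each proposes only one value, by (S1), so the quorum's prevotes in her lane form a certificate. For $i=4$, at most one value per lane has a prevote certificate, by (S2). The quorum's precommits in each lane of $\Lambda$ therefore form a certificate. This proves the claim, and part 1 follows.

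If $V$ is complete, part 2 holds with the empty move. Otherwise, among the available tasks of score $k$, take one of the highest stage $i$. A quorum has not performed it. Indeed, if one had, then $V$ would be complete or a later task would have score at least $in\ge k$. So some rational player $j$ has not performed it in $V$.

Whenever $j$ holds $V$, she can legally perform whatever part of this task she has not yet done, regardless of her other legal moves.

- *Stage 1.* She reports the largest $c<e$ for which she has precommitted in lane $\ell_c$ of $(h,c)$, or $0$ if there is none. That precommit quotes the required certificate, and (S3) is respected.
- *Stage 2.* She uses the statuses in $V$. If a new request is needed, $V$ contains one.
- *Stage 3.* She prevotes in those lanes of $\Lambda$ where she has not yet prevoted.
- *Stage 4.* A precommit could conflict only with a status for an epoch after $e$. Such a status quotes $\ell_e$, so she has not signed one.

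The task then has score at least $k+1$. ∎

### 7.3 Liveness

Let $d_i$ be the round in which height $i$ is decided, with $d_i=\infty$ if it never is. Define
$$G(h,t)=\sum_{i\ge h}\delta^{\max(d_i-t,\,0)}.$$
This is finite because $d_i\ge i$. Comparing term by term,
$$G(h,t)\ge\delta^{t'-t}\,G(h,t')\qquad\text{for }t'\ge t.\tag{1}$$
Put $\theta=\delta^{2L}$. Our condition on the rewards is
$$s_jR\ \ge\ \frac{48\,n\,B_j}{\theta\,(1-\delta)}\qquad\text{for every player }j.\tag{2}$$
It holds for every $R>0$ when there are no private payoffs.

**Lemma 7.4.** *Assume (2), and fix a cautious equilibrium. In every scenario at a round $\tau_e$, if $h$ is the first undecided height, then*
$$\mathbb E\,G(h,\tau_e)\ge\frac{\theta}{6(1-\theta)}.$$

*Proof.* Let $g$ be the infimum of the left side over all $e$ and all such scenarios. It is finite and non-negative. Put $K=4n$ and $\eta=\theta/(6K)$. By (2), the present value of the private payoffs of $j$ lies in an interval of length at most $\eta s_jR$.

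Fix $e$ and $h\le e$. In any scenario at round $\tau_{e+1}$ with the heights below $h$ decided,
$$\mathbb E\,G(h,\tau_{e+1})\ \ge\ g+\mathbf 1[h\text{ is decided}].\tag{3}$$

For $0\le k\le K$, put $t_k=\tau_e+k(\Delta+1)$, so that $t_K=eL$. A *$k$-scenario* is a scenario at round $t_k$ in which the heights below $h$ are decided and the published messages have level at least $k$ for $(h,e)$. We prove by downward induction that every $k$-scenario satisfies
$$\mathbb E\,G(h,t_k)\ \ge\ \beta_k:=\delta^{(K-k)(2\Delta+1)+1}\left(g+\tfrac13\right)-(K-k)\eta .$$

*Base case.* In a $K$-scenario the published set is complete, and $\ell_e$ is about to be drawn. With probability greater than $1/3$ it selects a lane with a precommit certificate. By (1) and (3), $\mathbb E\,G(h,t_K)\ge\delta(g+\frac13)=\beta_K$.

*Inductive step.* Take a $k$-scenario with $k<K$ and published set $V$. Let $j$ be the player given by Lemma 7.3, and put $t=t_k+\Delta$. We show that every scenario $\omega$ at round $t$ that can follow it satisfies
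$$\mathbb E\,G(h,t)\ \ge\ \delta^{\Delta+1}\beta_{k+1}-\eta.\tag{4}$$
By (1), this gives $\mathbb E\,G(h,t_k)\ge\delta^{2\Delta+1}\beta_{k+1}-\eta\ge\beta_k$, as required.

If $h$ is already decided in $\omega$, then (1) and (3) give
$$\mathbb E\,G(h,t)\ge\delta^{(K-k-1)(\Delta+1)+2}(g+1),$$
which implies (4).

Otherwise, let $I$ be the information set of $j$ in $\omega$. She holds $V$, since the network is timely, and she holds decisions for exactly the heights below $h$. Write $s_jR\,\Gamma$ for her discounted future rewards. In every scenario of $\Omega(I)$, she is credited for each height $i\ge h$ between rounds $\max(d_i,t)$ and $\max(d_i,t)+\Delta$. Hence
$$\delta^{\Delta}G(h,t)\le\Gamma\le G(h,t).\tag{5}$$

Since $t<eL$, she does not hold $\ell_e$, so she has the move $a^*$ of Lemma 7.3. Playing $a^*$ in *any* scenario of $\Omega(I)$ leads to a $(k+1)$-scenario at round $t+1=t_{k+1}$, whatever the other players do. By (5), (1) and the inductive hypothesis, $a^*$ guarantees
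$$\mathbb E\,\Gamma\ge\delta^{\Delta+1}\beta_{k+1}$$
throughout $\Omega(I)$.

Now let $a$ be any move that she plays with positive probability at $I$. Since $\omega\in\Omega(I)$,
$$U(\omega,a)\ \ge\ W_I(a)\ \ge\ W_I(a^*).$$
Private payoffs affect this comparison by at most $\eta s_jR$. So in $\omega$, after $a$, we have $\mathbb E\,\Gamma\ge\delta^{\Delta+1}\beta_{k+1}-\eta$. Averaging over $a$ and applying (5) proves (4).

*Conclusion.* Every scenario at round $\tau_e$ is a $0$-scenario for its first undecided height, which is at most $e$. Since $K(2\Delta+1)+1\le2L$,
$$g\ \ge\ \beta_0\ \ge\ \theta\left(g+\tfrac13\right)-\tfrac{\theta}{6}.$$
Rearranging proves the lemma. ∎

The proof does not claim that $j$ plays $a^*$. She may prefer another move, but only one that guarantees her as much. Because rewards are proportional to stake, her guarantee is a guarantee on the production of blocks.

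**Theorem 7.5.** *In the model of Sections 3, 4 and 6.1, assume (2). Then Ratchet has a cautious equilibrium, and every cautious equilibrium is safe, fair and live. Against every partially synchronous adversary, the number $H(t)$ of heights decided by round $t$ satisfies*
$$\liminf_{t\to\infty}\frac{\mathbb E\,H(t)}{t}\ \ge\ \frac{\delta^{2L}}{12L},\qquad L=4n(\Delta+1)+1.$$

*Proof.* Existence is Lemma 4.4, and safety and fairness are Lemma 7.1. Put $g_0=\theta/(6(1-\theta))$. Conditional on the adversary's randomness, every position reached from round $\mathit{GSR}$ onwards is a scenario. Lemma 7.4 therefore applies at every $\tau_e\ge\mathit{GSR}$.

*Liveness.* Suppose that, with probability $p>0$, exactly $h-1$ heights are ever decided. Let $E_e$ be the event that $h$ is the first undecided height at round $\tau_e$. For all large $e$ it has probability at least $p/2$, so $\mathbb E[\mathbf 1_{E_e}G(h,\tau_e)]\ge g_0p/2$. Since $\sum_e1/\tau_e$ diverges, the random variable
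$$Z=\sum_e\frac{\mathbf 1_{E_e}\,G(h,\tau_e)}{\tau_e}$$
has infinite expectation.

However, $Z$ is bounded. If $d_h=\infty$, then $Z=0$. Otherwise, on $E_e$ put $w=d_h-\tau_e\ge0$. Since $d_i\ge\max(d_h,i)$ for $i\ge h$,
$$\frac{G(h,\tau_e)}{\tau_e}\le\frac{\delta^{w}}{\tau_e}\left(d_h+\frac1{1-\delta}\right)\le\delta^{w}\left(1+w+\frac1{1-\delta}\right).$$
Distinct epochs give distinct values of $w$, and the right side is summable over $w$. This is a contradiction.

*Rate.* For every $\tau_e\ge\mathit{GSR}$, Lemma 7.4 gives
$$\mathbb E\sum_{i:\,d_i\ge\tau_e}\delta^{d_i-\tau_e}\ \ge\ g_0 .$$
Sum this over all such $e\le m$. Each height contributes at most $1/(1-\delta^L)$. A height decided in a round $u>mL$ contributes at most $\delta^{u-mL}/(1-\delta^L)$, and at most $u$ heights are decided in round $u$. The heights decided after round $mL+\sqrt m$ thus contribute $o(1)$ in total. Hence
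$$\mathbb E\,H(mL+\sqrt m)\ \ge\ (1-\delta^L)\,g_0\,m-O(1).$$
Finally, $(1-\delta^L)g_0=\theta/(6(1+\delta^L))\ge\theta/12$. ∎

**Remark 7.6.** The proof uses only that a player's set of scenarios contains the true one and is contained in $\Omega(I)$. Players may therefore have additional true information. For example, the guarantees hold in every subgame-perfect equilibrium of the ordinary expected-utility game in which the adversary's strategy is known and the history is observed. They also hold if players maximise the worst case of a lottery over moves.

### 7.4 Patient Expected-Stake Maximisers

The players of [20] maximise their expected stake in the distant future. We end with a version of Ratchet for such players.

Replace the beacon by an ideal common coin. Each height $h$ has its own outputs $\ell_{h,e}$, with the same distribution as before. The output $\ell_{h,e}$ is drawn at the first beacon step at which the published set is complete for $(h,e)$. Drop the condition $h\le e$, and let height $h$ pay $s_jR_h$, where $R_h>0$ and $\sum_hR_h<\infty$. Lemmas 7.1 and 7.3 hold with the same proofs.

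The players have a common prior over adversaries that deliver every message eventually. Each maximises her expected limiting stake, conditional on being rational, and has no private payoffs. In the *perturbed game*, each legal move at each information set has a prescribed positive minimum probability. These minima sum to at most $1/2$ at each information set. They may be so small that, with probability arbitrarily close to one, no forced tremble ever occurs.

**Theorem 7.7.** *For every such prior and perturbation, the perturbed game has a Nash equilibrium. Every Nash equilibrium is safe and fair, and decides every height with probability one under the prior.*

*Proof.* Let $X_{h,e}$ be the event that the heights below $h$ are decided and $\ell_{h,1},\dots,\ell_{h,e-1}$ are drawn, but $h$ is never decided and $\ell_{h,e}$ is never drawn. Each draw decides its height with conditional probability greater than $1/3$. So every height is decided almost surely if all the events $X_{h,e}$ are null.

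Consider the profile that puts all free probability on performing every available task for the player's current height and epoch. By Lemma 7.3, it makes each $X_{h,e}$ null. It gives every player the largest possible stake, and is therefore an equilibrium.

Now take any equilibrium, and suppose that $X=X_{h,e}$ has positive probability. Let $k$ be the largest value that the limiting level for $(h,e)$ takes with positive probability on $X$. Then $k<4n$. By Lemma 7.3, there is a player $j$ such that the following has positive probability: $X$ occurs, $j$ is rational, and from some round on she always has a legal move raising the level above $k$.

Condition on $j$ being rational. Then $X$ is determined by the messages she eventually holds. By Lévy's zero–one law, her conditional probability of $X$ tends to $1$ almost surely on $X$. So for any $\xi>0$, she reaches with positive probability an information set $I$ at which she has such a move $a$ and $\Pr(X\mid I)>1-\xi$. We may assume that at $I$ she holds the earlier decisions and coins. Given $I$, her expected reward from the heights $h$ and above is at most $\xi s_j\sum_iR_i$.

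The move $a$ has positive probability at $I$, so the maximality of $k$ gives $\Pr(X\mid I,a)=0$. Given $I$, her choice is independent of the past. Thus, given $I$ and $a$, the coin $\ell_{h,e}$ is still undrawn with probability greater than $1-\xi$. In that case, almost surely, $h$ is eventually decided or this coin is drawn. Hence
$$\Pr(h\text{ is decided}\mid I,a)\ge(1-\xi)/3.$$

Putting all free probability at $I$ on $a$ therefore earns her at least $s_jR_h(1-\xi)/6$ from those heights. For small $\xi$ this is a profitable deviation, a contradiction. Safety and fairness follow from Lemma 7.1. ∎

Unlike Theorem 7.5, this result gives no bound on waiting times.

## 8 Conclusion

For cautious rational players, a random beacon changes what is achievable. When any five players may be Byzantine, no signature-only protocol in our class is live in all equilibria, however much it pays for decisions. With a beacon, sufficient rewards and enforceable slashing, every cautious equilibrium of Ratchet is safe, live and fair, up to the optimal Byzantine threshold.

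Our liveness property, like that of [20], says that every height is decided. It does not guarantee the inclusion of a particular request, and censorship resistance in all equilibria remains open. We also do not know whether Theorem 5.4 extends to predictable time-locks, or to players who hedge by evaluating lotteries against a static adversary. Finally, it would be valuable to know whether the factor $n$ in Theorem 7.5 is necessary.
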